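# How Long Does It Take to Identify Bandit Structure in MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Before choosing between a contextual bandit algorithm and a reinforcement learning algorithm, one would like to know whether actions affect future states. We study how much interaction with an unknown tabular Markov decision process (MDP) is needed to find out. The agent must accept every contextual bandit and reject every MDP in which two policies induce state distributions that are $\epsilon$ apart. With $S$ states and $A$ actions, we show that $\tilde\Theta(\sqrt{SA(S+A)}/\epsilon^2)$ steps are necessary and sufficient in the dominant term, whatever the horizon. This is a factor $\sqrt{\min\{S,A\}}$ less than the cost of learning to act in the bandit itself. An agent that randomizes uniformly at every step cannot obtain this saving.

## 1 Introduction

Anyone who deploys a learning agent must first pick a model for it. A contextual bandit is the cheaper choice, but it is safe only if today's action has little effect on tomorrow's state. Here we ask what it costs to check this by experiment.

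Zanette and Brunskill (2018) showed that the choice can sometimes be avoided. Their MDP algorithm has regret $\tilde O(\sqrt{SAT})$ in the dominant term when the MDP happens to be a contextual bandit. Later work tightened the guarantees for bandits and for general MDPs (Zanette and Brunskill, 2019; Zhang et al., 2021; Zhou et al., 2026). These algorithms do not report which kind of problem they face, and the bandit guarantee gives average regret $\epsilon$ only after $SA/\epsilon^2$ steps. Zanette and Brunskill remark informally that the structure becomes apparent no later than the best actions do. We ask whether it can be established much earlier.

The closest work in aim is that of Zhang et al. (2022). They maintain a posterior probability that transitions ignore the action, and use it to choose between two learners. They give a Bayesian regret bound and study the posterior empirically. To our knowledge, the sample complexity of the decision itself has not been determined.

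There is a natural reason to expect that it is of order $SA$. Control over the dynamics may rest on one unknown action in each state. Moreover, the effects of these actions may cancel unless they are combined in the right way.

We show that the answer is nevertheless $\sqrt{SA(S+A)}/\epsilon^2$, up to logarithms and a lower order term. The key observation is that if a policy can move the state distribution, then many state-action pairs push probability toward the *same* set of states. Our algorithm samples a random collection of pairs and searches for a subcollection whose pooled successors look wrong. This works even when no single pair has been sampled often enough to be judged.

We next describe the setting and the algorithm, state the results, and give the analysis. The lower bounds are proved in the appendix.

## 2 Notation and Setup

We consider a stationary episodic MDP $\mathcal M$ with state space $\mathcal S$ of size $S\ge2$, actions $\{1,\dots,A\}$ with $A\ge2$, and horizon $H\ge 2$. Each episode starts from $s_1\sim p_0$. At step $t\in[H]$ the agent chooses $a_t$, receives a reward with mean $r(s_t,a_t)\in[0,1]$, and observes $s_{t+1}\sim p(\cdot\mid s_t,a_t)$. There is no simulator, and $T$ denotes the total number of steps.

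Policies may be randomized and history dependent. We write $w_t^\pi$ for the law of $s_t$ under $\pi$, and $V^\pi$ for the expected return of an episode.

The symbols $\lesssim,\gtrsim$ hide numerical constants, and $\tilde O$ hides powers of $\ln(SAH/\epsilon)$. We use two standard consequences of the Chernoff bound. First, a binomial or Poisson variable $X$ satisfies
$$\Pr(X\ge x)\le 2^{-x}\quad\text{for }x\ge 6\,\mathbb EX. \tag{1}$$
Second, let $n(\gamma)=\lceil C_1S\ln(2S)/\gamma\rceil$ for a large constant $C_1$. With probability at least $0.99$, the empirical distribution $\hat\nu$ of $n(\gamma)$ independent draws from $\nu$ satisfies
$$\hat\nu(s)\le2\nu(s)+\gamma/S\quad\text{and}\quad\nu(s)\le 2\hat\nu(s)+\gamma/S\qquad\text{for all }s. \tag{2}$$

## 3 Separating Contextual Bandits from MDPs

We call $\mathcal M$ a *contextual bandit* if $p_0=p(\cdot\mid s,a)=\mu$ for all $(s,a)$. The distribution $\mu$ is unknown and arbitrary. We measure the agent's control over the state by the *influence*
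$$\operatorname{Inf}(\mathcal M)=\max_{t\in[H]}\ \sup_{\pi,\pi'}\ \mathrm{TV}(w_t^\pi,w_t^{\pi'}).$$

Influence bounds the cost of ignoring the dynamics, for all reward functions at once. Let $g(s)=\max_a r(s,a)$, and call $\pi$ *myopic* if it always plays an action attaining this maximum. If $\pi^*$ is optimal and $\pi$ is myopic, then
$$V^{\pi^*}-V^\pi\le\sum_{t\in[H]}(w_t^{\pi^*}-w_t^\pi)^\top g\le H\operatorname{Inf}(\mathcal M). \tag{3}$$

**Definition.** An *$\epsilon$-identifier* interacts for at most $T$ steps and then accepts or rejects. It must accept every contextual bandit, and reject every MDP with $\operatorname{Inf}(\mathcal M)\ge\epsilon$, each with probability at least $3/4$.

A majority vote over $O(\ln(1/\delta))$ runs reduces the error probability to $\delta$.

## 4 An Identifier for Stationary MDPs

Our algorithm, POOL, has an integer parameter $1\le k\le\lceil S/A\rceil$, the number of pairs it pools. Set
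$$\theta=10^{-4}\min\{\epsilon^2,\epsilon/H\},\qquad L=\lceil2\log_2(S/\theta)\rceil,\qquad \gamma=\frac{\theta}{64L}.$$
A *scale* is a number $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge8\gamma$. For large constants $C_2,C_3$, set
$$N_\alpha=\Big\lceil\frac{400Ak}{\alpha}\Big\rceil,\qquad u=k\ln\max_\alpha N_\alpha+\ln(100L^2),\qquad W=C_2(\sqrt{Su}+u),$$
$$M_\alpha=\frac{4L^4\alpha W}{\theta},\qquad n^*=\Big\lceil\frac{C_3L^6(S+Ak)W}{k\theta}\Big\rceil .$$

POOL first builds a rough estimate $q=\hat\mu+\gamma/S$ of the state frequencies. This determines the following objects.

- A *group* is a set $\{s:2^i\gamma/S\le q(s)<2^{i+1}\gamma/S\}$. There are at most $L$ nonempty groups and at most $L$ scales.
- $q_\alpha$ is $q$ restricted to $\{s:q(s)\ge\alpha/(2S)\}$ and normalized. The normalizing constant lies in $[\frac12,2]$.
- A *request* $(s,a)$ is an instruction to play $a$ at some future visit to $s$ and record the successor.
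- A *reference request* is $(s,1)$ with a fresh $s\sim q_1$. Its answer has law $\nu=\sum_sq_1(s)p(\cdot\mid s,1)$.

Given count vectors $X,Y,X',Y'$ and a group $B$, define
$$f_j=\frac{X_j-X_j'}{X_j+X_j'+1},\qquad Z=\sum_{j\in B}f_j(Y_j-Y'_j),\qquad Q=\sum_{j\in B}f_j^2(Y_j+Y_j').$$
We say that these counts *raise an alarm* on $B$ if $Z>\sqrt{2uQ}$.

> **Algorithm 1: POOL**
>
> 1. Play arbitrarily for $n(\gamma)$ steps. Let $\hat\mu$ be the empirical state distribution, and set $q=\hat\mu+\gamma/S$.
> 2. Play $n(\epsilon/100)$ episodes. Reject if the empirical initial distribution has $\hat p_0(s)>4q(s)+\epsilon/(100S)$ for some $s$.
> 3. Create $n(\gamma)$ reference requests. For each scale $\alpha$, also create two batches of $\mathrm{Poi}(M_\alpha)$ reference requests.
> 4. For each scale, draw $N_\alpha$ independent *probes* $(s,a)$, with $s\sim q_\alpha$ and $a$ uniform. For each probe, create two batches of $\mathrm{Poi}(M_\alpha/k)$ requests $(s,a)$.
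> 5. Play $8n^*$ steps, serving a pending request whenever the current state has one. Reject if any request remains.
> 6. Let $\hat\nu$ be the empirical distribution of the answers to the first $n(\gamma)$ reference requests. Reject if $\hat\nu(s)>5q(s)$ for some $s$.
> 7. For each scale and each set of $k$ of its probes, let $X,Y$ be the pooled successor counts of their first and second batches. Let $X',Y'$ be the counts of that scale's reference batches. Reject if these raise an alarm on some group.
> 8. Accept.

## 5 Theoretical Results

**Theorem 1.** *POOL is an $\epsilon$-identifier. With $k=\lceil S/A\rceil$ it uses*
$$T=\tilde O\Big(\underbrace{\frac{\sqrt{SA(S+A)}}{\epsilon^2}}_{\text{leading order term}}+\underbrace{\frac{H\sqrt{SA(S+A)}}{\epsilon}}_{\text{lower order term}}\Big)$$
*steps. For general $k$, replace $\sqrt{SA(S+A)}$ by $(S+Ak)\sqrt{S/k}$.*

No mixing assumption or lower bound on $\min_s\mu(s)$ is needed. The leading order term is optimal, even among fully adaptive agents.

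**Theorem 2.** *There is a constant $c>0$ such that, for all $S,H\ge2$, $A\ge4$ and $\epsilon\in(0,1]$, every $\epsilon$-identifier has*
$$T\ge\frac{c\sqrt{SA(S+A)}}{\epsilon^2\ln^3(SA/\epsilon)}.$$
*If $\epsilon^2\ln^3(SA/\epsilon)\le c$, then an identifier that draws its actions independently and uniformly has $T\ge cSA/(\epsilon^2\ln^3(SA/\epsilon))$. Both bounds hold even if the only bandit that must be accepted is a given one.*

Thus for $\epsilon\le1/H$ the sample complexity is $\tilde\Theta(\sqrt{SA(S+A)}/\epsilon^2)$. The second bound shows that it matters to *repeat* a randomly chosen action at later visits to the same state.

A user who knows the rewards might only care whether the myopic policy does badly for those rewards. This does not improve the dependence on $S$ and $A$.

**Theorem 3.** *Let $A\ge4$ and $H\ge8\log_2S$. There are a known reward function, with a unique myopic policy, and a known contextual bandit with the following property. Suppose an agent accepts this bandit and rejects every MDP in which the myopic policy loses at least $H/5$, each with probability at least $3/4$. Then $T\gtrsim\sqrt{SA(S+A)}/\log_2 S$.*

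Known rewards do help our running time. Line 7 of POOL examines up to $N_\alpha^k$ subsets, which is polynomial for $k=\lceil S/A\rceil$ only when $A\gtrsim S$.

**Theorem 4.** *If the mean rewards are known, there is an algorithm with running time polynomial in $S,A,H,1/\epsilon$ that uses $\tilde O(\sqrt{SA(S+A)}\,H^3/\epsilon^3)$ steps. It accepts every contextual bandit and rejects every MDP in which some myopic policy loses at least $\epsilon H$, each with probability at least $3/4$.*

**Remark.** Some term in $H/\epsilon$ is necessary. Let $\epsilon\le1/2$ and take the bandit that always stays in state $0$. Now let one random action lead to an absorbing state with probability $2\epsilon/(H-1)$. The influence is at least $1-e^{-2\epsilon}\ge\epsilon$. The two problems can be coupled to agree except with probability $2\epsilon T/(A(H-1))$, so $T\ge A(H-1)/(4\epsilon)$. For bounded $S$, both terms of Theorem 1 are therefore tight up to logarithms.

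## 6 Analysis of POOL

We first show that influence at any timestep leaves a trace in a single transition. We then locate that trace at one scale and in one group, where the pooled test can find it.

### 6.1 From Influence to a Single Transition

For $F\subseteq\mathcal S$ define
$$\Delta_F(s)=\max_a\big(p(F\mid s,a)-\nu(F)\big)_+,\qquad D(F)=\sum_sq(s)\Delta_F(s).$$
Lines 2 and 6 are there to check the conditions
$$p_0(s)\le8q(s)+\frac{3\epsilon}{100S}\quad\text{and}\quad\nu(s)\le11q(s)\qquad\text{for all }s. \tag{4}$$

**Lemma 1.** *If (4) holds and $\operatorname{Inf}(\mathcal M)\ge\epsilon$, then some $F$ has $D(F)>\sqrt{\theta q(F)}+\theta$.*

*Proof.* Suppose not. Fix a policy, and let $e_t=\sum_s(w_t(s)-12q(s))_+$. By (4), $e_1\le0.03\epsilon$. For every $F$,
$$w_{t+1}(F)-\nu(F)\le\sum_sw_t(s)\Delta_F(s)\overset{(a)}{\le}12\sqrt{\theta q(F)}+12\theta+e_t\overset{(b)}{\le} q(F)+48\theta+e_t .$$
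In $(a)$ we used $w_t\le12q+(w_t-12q)_+$ and $\Delta_F\le1$. In $(b)$ we used $12\sqrt{xy}\le x+36y$.

Since $\nu\le11q$, maximizing over $F$ in $(b)$ gives $e_{t+1}\le e_t+48\theta$. Returning to $(a)$ and using $q(F)\le2$, we get
$$\mathrm{TV}(w_{t+1},\nu)\le17\sqrt\theta+48H\theta+0.03\epsilon\le0.21\epsilon\qquad(t<H).$$
All policies share $w_1$, so $\operatorname{Inf}(\mathcal M)\le0.42\epsilon$, a contradiction. ∎

Only the mass above $12q$ accumulates over time, and it grows by $O(\theta)$ per step rather than $O(\sqrt\theta)$. This is why the horizon stays out of the leading order term.

**Lemma 2.** *Under the assumptions of Lemma 1, there are a scale $\alpha$ and a nonempty subset $F$ of one group such that, with $\vartheta=\theta/(4L^4\alpha)$,*
$$q_\alpha\big(\{s:\Delta_F(s)\ge\sqrt{\vartheta q(F)}+\vartheta\}\big)\ge\alpha/4 .$$

*Proof.* The function $D$ is subadditive on disjoint sets. Intersecting the set from Lemma 1 with a suitable group therefore gives a set $F$ with
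$$D(F)>\kappa:=\big(\sqrt{\theta q(F)}+\theta\big)/L .$$
Let $\Delta^*(x)=\max\{y:q(\{\Delta_F\ge y\})\ge x\}$ be the decreasing rearrangement of $\Delta_F$ on $(0,q(\mathcal S)]$. Its integral is $D(F)$, and it is at most $1$. The smallest scale is below $16\gamma\le\kappa/4$, so
$$\kappa<\kappa/4+\sum_\alpha\alpha\Delta^*(\alpha).$$
Hence some scale has $\Delta^*(\alpha)\ge\kappa/(2L\alpha)\ge\sqrt{\vartheta q(F)}+\vartheta$. The set in the statement then has $q$-mass at least $\alpha$. Discarding the states with $q(s)<\alpha/(2S)$ removes at most $\alpha/2$, and normalizing costs at most a factor $2$. ∎

### 6.2 The Pooled Test

The test must rarely raise a false alarm, because it is run on very many subsets. It needs only constant power, because one successful subset is enough. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $u\ge1$. For $j\in B$, let $X_j,Y_j\sim\mathrm{Poi}(x_j)$ and $X'_j,Y'_j\sim\mathrm{Poi}(x'_j)$, all independent.*

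*(i) If $x=x'$, an alarm has probability at most $e^{-u}$.*

*(ii) Suppose $x'_j\le22\lambda$ for all $j\in B$, where $\lambda>0$, and put $\bar\lambda=\min\{1,\lambda\}$. Suppose that for some $F\subseteq B$ the excess $\delta_F=\sum_{j\in F}(x_j-x'_j)$ satisfies*
$$\min\Big\{\delta_F,\ \frac{\bar\lambda\,\delta_F^2}{\lambda|F|}\Big\}\ge C_2\max\big\{u,\ \bar\lambda\sqrt{|B|u}\big\}. \tag{5}$$
*If the constant $C_2$ is large enough, an alarm has probability at least $0.9$.*

### 6.3 Proof of Theorem 1

We attach to each request $(s,a)$, in advance, an independent draw from $p(\cdot\mid s,a)$. This draw becomes the successor if the request is served. The law of the interaction is unchanged. All statements about answers below refer to these draws, so we never condition on the requests being served.

#### 6.3.1 Contextual Bandits Are Accepted

With probability at least $0.97$, the three estimates $\hat\mu,\hat p_0,\hat\nu$ all satisfy (2). Then $\mu\le2q$, and lines 2 and 6 do not reject.

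Call $s$ *heavy* if $q(s)\ge4\gamma/S$. Requests occur only at heavy states, and by (2) these states have $\mu(s)\ge q(s)/4$.

We next count the requests at each state. Apply (1) to the number of probes at each state, and then to the number of requests. With probability at least $0.99$, the following two bounds hold for all states and scales.

- The probes of scale $\alpha$ place $\lesssim(M_\alpha/k)(N_\alpha q(s)+L)$ requests at $s$. Here we used $M_\alpha\ge k$.
- There are $\lesssim(n(\gamma)+\sum_\alpha M_\alpha)q(s)+L$ reference requests at $s$.

On the support of $q_\alpha$ we have $L\le2SLq(s)/\alpha$. Summing over the scales, there are at most $n^*q(s)$ requests at $s$ if $C_3$ is large.

The number of visits to a heavy state $s$ in line 5 is binomial with mean at least $2n^*q(s)$. It falls below $n^*q(s)$ with probability at most $e^{-n^*\gamma/S}\le0.01/S$. So every request is served, except with probability $0.01$.

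Finally, the pooled counts and the reference counts both have mean $M_\alpha\mu$. By Lemma 3(i), some alarm occurs with probability at most $L^2(\max_\alpha N_\alpha)^ke^{-u}=0.01$. Altogether POOL accepts with probability at least $0.94$.

#### 6.3.2 MDPs with Influence Are Rejected

Condition on $q$, which may now be arbitrary. If (4) fails, then by (2) POOL rejects in line 2, 5 or 6 with probability at least $0.99$.

Otherwise take $\alpha,F,\vartheta$ from Lemma 2, and let $B\supseteq F$ be the group. Call a probe of this scale *good* if
$$p(F\mid s,a)-\nu(F)\ge\sqrt{\vartheta q(F)}+\vartheta .$$
Each probe is good with probability at least $\alpha/(4A)$. The expected number of good probes is thus at least $100k$, and with probability at least $0.99$ there are $k$ of them.

Condition on the probes and pool the first $k$ good ones. Their counts are independent Poisson variables with mean $M_\alpha P$, where $P$ is the average of their transition distributions.

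Let $\beta\le q<2\beta$ on $B$, and set $\lambda=M_\alpha\beta$. By (4), the reference means are at most $22\lambda$. Since $M_\alpha\vartheta=W$,
$$\delta_F\ge\sqrt{W\lambda|F|}+W .$$
The first entry of the minimum in (5) is therefore at least $W$. The second is at least $\bar\lambda W$, and for $\lambda<1$ it is also at least $W^2/S$. Hence (5) holds, and POOL rejects in or before line 7 with probability at least $0.99\cdot0.9$.

#### 6.3.3 Number of Steps

Lines 1 and 2 take $\tilde O(S/\theta+HS/\epsilon)=\tilde O(S/\theta)$ steps. Since $k\le S$ and $u=\tilde O(k)$, line 5 takes $\tilde O((S+Ak)\sqrt{S/k}/\theta)$ steps. For $k=\lceil S/A\rceil$,
$$(S+Ak)\sqrt{S/k}\le(2S+A)\sqrt{\min\{S,A\}}\lesssim\sqrt{SA(S+A)} .\qquad∎$$

## 7 Discussion, Related Work and Future Work

Technically, the nearest problem is testing whether a collection of distributions are all equal (Levi et al., 2013; Diakonikolas and Kane, 2016; Diakonikolas et al., 2021). There the alternative is a large *average* distance. For $SA$ uniformly sampled distributions on $S$ points at average distance $\epsilon'$, the optimal cost is of order $S\sqrt A/\epsilon'^2$. An MDP with influence $\epsilon$ can have $\epsilon'$ of order $\epsilon/A$, so this route gives $SA^{5/2}/\epsilon^2$ even for $H=2$. The query versions of that problem would require a simulator. Aliakbarpour and Silwal (2020) pool sources that all deviate in a common direction. In our problem the deviating sources are an unknown $1/A$ fraction.

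Several tools come from this literature:

- Grouping states by probability follows Batu et al. (2001).
- The multiple scales are Levin's work investment strategy (see Goldreich, 2017).
- Our statistic is a sample-split relative of that of Chan et al. (2014). The $\sqrt{Su}$ price of confidence $e^{-u}$ is known for total variation (Diakonikolas et al., 2021).
- The search over subsets is a scan test, as in Butucea and Ingster (2013).
- The lower bounds use the paired perturbations of Paninski (2008), the one-sided transcript comparison of Patarin (2008), and tree computations familiar from block models (Mossel et al., 2015).

Other tests for sequential data address different hypotheses: the Markov property (Shi et al., 2020), the transition matrix of a single chain (Wolfer and Kontorovich, 2020; Sethi et al., 2026), or the value of a given policy (Ariu et al., 2025). Similar in spirit, Kong et al. (2020) estimate the optimal value of a linear bandit with fewer samples than learning requires.

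Three questions remain open. We do not know whether the rate of Theorem 1 can be reached in polynomial time when $A\ll S$ and the rewards are unknown. In that case $k=1$ gives the polynomial-time rate $S^{3/2}$ in place of $S\sqrt A$. We have also not determined the optimal dependence on $S$ in the lower order term. Finally, our identifier must accept only independent contexts, and it may reject contexts that follow an uncontrolled Markov chain.

## 8 Conclusion

Deciding whether an MDP is a contextual bandit takes $\tilde\Theta(\sqrt{SA(S+A)}/\epsilon^2)$ steps in the dominant term. When there are many states and many actions, the choice of framework can therefore be settled well before a good policy can be learned in either framework.

## Appendix A: Proof of Lemma 3

(i) Condition on $X$, $X'$ and the totals $Y_j+Y_j'$. Then $Z$ is a weighted sum of independent fair signs whose squared weights add up to $Q$. Hoeffding's inequality gives the claim.

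(ii) Put $\delta_j=x_j-x_j'$, $\Lambda_j=x_j+x'_j$ and
$$G=\sum_{j\in B}\frac{\delta_j^2}{\Lambda_j+2}.$$
Fix $j$ with $\Lambda_j>0$ and drop the index. Given $n=X+X'\sim\mathrm{Poi}(\Lambda)$, the difference $X-X'$ is a sum of $n$ independent signs of mean $\delta/\Lambda$. We use the Poisson facts $\mathbb E[n\,h(n)]=\Lambda\,\mathbb Eh(n+1)$, $\mathbb E\frac1{n+1}\le\Lambda^{-1}$ and $\mathbb E\frac{1}{(n+1)(n+2)}\le\Lambda^{-2}$. They give
$$\delta\,\mathbb Ef=\delta^2\,\mathbb E\frac1{n+2}\ge\frac{\delta^2}{\Lambda+2},$$
$$\Lambda\,\mathbb Ef^2=\Lambda^2\,\mathbb E\frac1{(n+2)^2}+\Lambda\delta^2\,\mathbb E\frac1{(n+3)^2}\le\min\{1,\Lambda^2\}+\frac{3\delta^2}{\Lambda+2},$$
$$\operatorname{Var}f\le\mathbb E\frac n{(n+1)^2}+\mathbb E\frac1{(n+1)^2}=\mathbb E\frac1{n+1}\le\frac3{\Lambda+2}.$$

Either $\Lambda\le88\lambda$ or $\delta\ge\Lambda/2$. In both cases $\min\{1,\Lambda^2\}\lesssim\bar\lambda^2+\delta^2/(\Lambda+2)$. Also $\operatorname{Var}(f(Y-Y'))=\Lambda\,\mathbb Ef^2+\delta^2\operatorname{Var}f$. Summing over $j$,
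$$\mathbb EZ\ge G,\qquad \mathbb EQ+\operatorname{Var}Z\lesssim G+|B|\bar\lambda^2 .$$

By Cauchy–Schwarz,
$$G\ge\frac{\delta_F^2}{\delta_F+(44\lambda+2)|F|},$$
which is at least a constant times the left side of (5). Hence $u(G+|B|\bar\lambda^2)\lesssim G^2/C_2$. For large $C_2$, Chebyshev's inequality gives $Z\ge G/2$ and Markov's inequality gives $2uQ<G^2/4$, each with probability at least $0.95$. ∎

## Appendix B: The Lower Bound for Small $\epsilon$

Notation in Appendices B and C is local to each.

### B.1 A Query Problem

Draw $\sigma$ uniformly from $\{\pm1\}^{2d}$ and, independently, $z\sim N(0,I_d)$. A query $i\in[2d]$ draws a uniform $j\in[d]$ and a fresh $\xi\sim N(0,1)$. It returns $(j,\operatorname{sign}Y)$, where
$$Y=\eta\sigma_iz_j+\xi .$$

**Lemma 4.** *Consider an adaptive procedure that makes at most $n$ queries, and at most $m$ to any one index. Let $\ell=\ln(1000nd)$. There is a constant $c_0>0$ such that, if*
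$$\eta^2\le c_0/\ell^3\quad\text{and}\quad n\eta^2(1+m\eta^2)\le c_0d/\ell^3, \tag{6}$$
*then its transcript is within total variation $0.02$ of the transcript produced by independent uniform answers.*

We use two published results.

**Poincaré inequality** (Eldan et al., 2022, Theorem 1). Let $\sigma$ have law proportional to $\exp(\frac12\sigma^\top J\sigma)$ on the hypercube, with $0\preceq J\prec I$. Then every $\varphi$ satisfies
$$(1-\|J\|)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid\sigma_{-i}).$$

**Matrix Freedman inequality** (Tropp, 2011, Theorem 1.2, applied to both signs). Consider a symmetric $N\times N$ matrix martingale started at zero. Suppose its increments have norm at most $a$ and its predictable quadratic variation has norm at most $v$. Then its norm ever reaches $x$ with probability at most $2N\exp\big(-\frac{x^2/2}{v+ax/3}\big)$.

*Proof of Lemma 4.* We may take the procedure to be deterministic. Let $\mathcal G_t$ be generated by $(i_r,j_r,Y_r)_{r\le t}$. It includes the real values $Y_r$, which the procedure does not see.

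**The posterior.** At a given time, let $c_j$ be the number of queries that returned $j$, and set
$$x_j=\sum_{r:j_r=j}Y_re_{i_r},\qquad\omega_j=\frac{\eta^2}{1+\eta^2c_j},\qquad v_j=\sqrt{\omega_j}\,x_j,\qquad K=\sum_jv_jv_j^\top .$$
Each query is a function of the past, so adaptivity does not affect Bayes' rule. Given $\sigma$ and $\mathcal G_t$, we have $\eta z_j\sim N(\omega_j\sigma^\top x_j,\omega_j)$. Integrating out $z$, the posterior of $\sigma$ is proportional to $\exp(\frac12\sigma^\top K\sigma)$.

A new observation $(i,j,Y)$ adds to $K$ the diagonal matrix $\frac{\omega_j}{1+\omega_j}Y^2e_ie_i^\top$ and the matrix
$$E=\frac{\sqrt{\omega_j}}{1+\omega_j}\,Y\,(v_je_i^\top+e_iv_j^\top)-\frac{\omega_j}{1+\omega_j}\,v_jv_j^\top . \tag{7}$$
Let $R$ be the sum of the matrices $E$ so far. Then $K-R$ is diagonal.

**Good times.** Put $\tau=2\sqrt\ell$ and $\bar c=6(n/d+\ell)$. By (6), $\eta^2\bar c\le12c_0/\ell^3$. Call time $t$ *good* if, at all times up to $t$,
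$$|Y_r|\le\tau,\qquad\max_jc_j\le\bar c,\qquad\operatorname{tr}K\le4000n\eta^2,\qquad\|R\|\le\tfrac14 . \tag{8}$$
At a good time, $\|v_j\|\le\eta\tau\bar c$ and $\|K\|\le b:=1+m\eta^2\tau^2$. Diagonal terms do not affect the posterior of $\sigma$, so the Poincaré inequality applies with $J=R+I/4$ and $\|J\|\le\frac12$. By (6),
$$\rho:=n\eta^2b/d\le4c_0/\ell^2 .$$

**The next answer is nearly unpredictable.** Let $h$ be either the sign function or clipping to $[-\tau,\tau]$. Suppose time $t$ is good and the next query is $i$. We claim that the numbers $g_j=\mathbb E[h(Y_{t+1})\mid\mathcal G_t,\,j_{t+1}=j]$ satisfy
$$\sum_jg_j^2\le32\eta^2b. \tag{9}$$

Let $\psi_j(x)=\mathbb Eh(x+\sqrt{1+\omega_j}\,\xi)$. This function is odd, so $g_j=\mathbb E[\sigma_i\psi_j(\sqrt{\omega_j}\,v_j^\top\sigma)\mid\mathcal G_t]$. Its derivative lies in $[0,1]$, increases on the negative axis and decreases on the positive axis. Hence $\psi_j$ is a difference of two differentiable convex 1-Lipschitz functions.

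For a unit vector $y$, the function
$$\Psi(\sigma)=\sum_jy_j\psi_j(\sqrt{\omega_j}\,v_j^\top\sigma)$$
is therefore a difference of two convex functions. Each has gradient of the form $\sum_jy_j'v_j$ with $|y'_j|\le\eta|y_j|$, which has norm at most $\eta\sqrt b$.

Let $\varphi$ be either of these functions, and let $\sigma^{(l)}$ be $\sigma$ with coordinate $l$ flipped. Under the posterior,
$$\operatorname{Var}\varphi\overset{(a)}{\le}2\,\mathbb E\sum_l\big(\varphi(\sigma)-\varphi(\sigma^{(l)})\big)_+^2\overset{(b)}{\le}8\eta^2b .$$
Step $(a)$ combines the Poincaré inequality with the bound $p(1-p)\le p$ on a two-point variance, where $p$ is the probability of the larger value. Step $(b)$ is convexity.

Thus $\operatorname{Var}\Psi\le32\eta^2b$. The posterior is symmetric under $\sigma\mapsto-\sigma$, so $y^\top g=\operatorname{Cov}(\sigma_i,\Psi)\le\sqrt{32\eta^2b}$. This proves (9).

**All times are good with probability at least $0.99$.** Each $|Y_r|$ is distributed as $|N(0,1+\eta^2)|$, so the first condition of (8) fails with probability at most $0.002$. By (1), the second fails with probability at most $0.001$.

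When the second condition holds,
$$\sum_j\|x_j\|^2\le2\Big\|\sum_{r\le t}\xi_re_{i_r}e_{j_r}^\top\Big\|_F^2+2\eta^2\bar c\sum_{r\le t}z_{j_r}^2 .$$
The squared norm and the last sum are nonnegative submartingales with mean at most $n$. By Doob's inequality, both stay below $1000n$ except with probability $0.002$. Since $\eta^2\bar c\le1$, this gives the third condition.

For the fourth, let $\bar E_t$ be (7) with $Y_t$ clipped to $[-\tau,\tau]$. Set $\bar E_t=0$ if time $t-1$ is not good or the procedure has stopped. Then
$$\|\bar E_t\|\le2\eta^2\tau^2\bar c+\eta^4\tau^2\bar c^2\lesssim c_0/\ell^2 .$$
By (9) with $h$ the clipping function,
$$\big\|\mathbb E[\bar E_t\mid\mathcal G_{t-1}]\big\|\le\frac{2\eta\sqrt b\,\sqrt{32\eta^2b}+\eta^2b}{d}\lesssim\frac\rho n .$$
Using $(ve^\top+ev^\top)^2\preceq2(vv^\top+\|v\|^2ee^\top)$ for a unit vector $e$, we also have, after a good time,
$$\mathbb E[\bar E_t^2\mid\mathcal G_{t-1}]\preceq\frac{4\eta^2\tau^2}{d}\big(K+\operatorname{tr}(K)\,e_{i_t}e_{i_t}^\top\big)+\frac{2\eta^6\tau^2\bar c^2}{d}K .$$
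Each index is queried at most $m$ times, so these matrices sum to norm $\lesssim\ell\rho\lesssim c_0/\ell$.

For small $c_0$, the total drift has norm at most $1/8$. By the matrix Freedman inequality, the centered sum stays below $1/8$ except with probability $4de^{-\ell}\le0.004$. Outside the exceptional events listed, induction on $t$ shows that $R=\sum_{r\le t}\bar E_r$ and that every time is good.

**Comparing the transcripts.** Modify the experiment so that answers become uniform after the first time that is not good. This changes the law of the transcript by at most $0.01$ in total variation.

Given $\mathcal G_t$ at a good time, the next answer has $\chi^2$-divergence $\frac1d\sum_jg_j^2$ from uniform, where $h$ is the sign function. By (9), the chain rule and convexity of the KL divergence, the modified transcript has KL divergence at most $32\rho$ from the uniform one. Pinsker's inequality completes the proof. ∎

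### B.2 Proof of Theorem 2 When $\epsilon^2\ln^3(SA/\epsilon)$ Is Small

Let $\Lambda=\ln(SA/\epsilon)$, and assume $\epsilon^2\Lambda^3\le c_1$ for a small constant $c_1$. Put $d=\lfloor S/2\rfloor$ and $\eta=600\epsilon$.

The states are the pairs $(j,y)\in[d]\times\{\pm1\}$, plus one unreachable state if $S$ is odd. Rewards are zero. The bandit has uniform $\mu$ on these $2d$ pairs.

The alternative differs from the bandit at one action $a^*(s)$ per state, chosen independently and uniformly. Playing it leads to the state returned by query $s$ in Section B.1.

**Influence.** Let $\pi^+$ play $a^*(s)$ exactly when $\sigma_s=1$, and let $\pi^-$ play it exactly when $\sigma_s=-1$. With $\Phi$ the standard normal distribution function,
$$w_2^{\pi^+}(j,y)-w_2^{\pi^-}(j,y)=\frac{y\,(2\Phi(\eta z_j)-1)}{2d}.$$
By Markov's inequality, with probability at least $0.98$ half or more of the $|z_j|$ exceed $0.01$. The influence is then at least $0.0079\eta/4\ge\epsilon$. So an $\epsilon$-identifier accepts the random alternative with probability at most $0.27$.

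**Budgets.** Set
$$n=\lceil20T/A\rceil,\qquad m=\min\big\{n,\ \lceil3T/d+6\ln(100d)\rceil\big\}.$$
On the bandit, $a^*$ is independent of the interaction and the states are independent and uniform. By Markov's inequality and (1), with probability at least $0.94$ the agent plays the pairs $(s,a^*(s))$ at most $n$ times in total and at most $m$ times each. So on the bandit it respects these budgets and accepts with probability at least $0.69$.

Now build a query procedure. It draws $a^*$, runs the agent, simulates the initial states and all other transitions itself, and stops before exceeding a budget. If (6) holds, Lemma 4 shows that the agent accepts the alternative with probability at least $0.67$. This is a contradiction.

It remains to check (6) when $T\le c_1\sqrt{SA(S+A)}/(\epsilon^2\Lambda^3)$. We have $\ell\lesssim\Lambda$ and $m\lesssim T/(S+A)+\Lambda$. Since $S+A\le SA$,
$$\frac{n\eta^2}d\lesssim\frac{c_1}{\Lambda^3},\qquad\frac{nm\eta^4}{d}\lesssim\frac{T^2\epsilon^4}{SA(S+A)}+\Lambda\epsilon^2\,\frac{n\eta^2}{d}\lesssim\frac{c_1}{\Lambda^3}.$$
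So (6) holds for small $c_1$.

For an agent with independent uniform actions we may instead take $m=\lceil3T/(dA)+6\ln(100d)\rceil$. If $T\le c_1SA/(\epsilon^2\Lambda^3)$, then $m\eta^2\lesssim1$ and $n\eta^2/d\lesssim c_1/\Lambda^3$. Again (6) holds. ∎

## Appendix C: The Lower Bound for Large Effects

### C.1 A Hidden Funnel

By leaving fewer than half of the states unreachable, we may assume that $S$ is a power of two. The bandit has uniform $\mu$.

Fix $1\le J\le\log_2S$. Put $\beta_j=2^{-j-1}$ for $0\le j<J$, and $\beta_J=2^{-J}$. In the alternative, the states are partitioned uniformly at random into levels $0,\dots,J$ of sizes $b_j=S\beta_j$.

Each state independently receives a uniformly random pair of *special* actions from $\{2,\dots,A\}$. A fair coin names one of them *up* and the other *down*.

- From level $j$, up leads to a uniform state of level $\min\{j+1,J\}$.
- Down leads to a uniform state of level $0$.
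- The initial state and all other transitions are uniform.

The distribution $\beta$ on levels is stationary under a fair choice between up and down. A given action is special with probability at most $p=2/(A-1)\le2/3$.

**Lemma 5.** *There is a constant $c_2>0$ such that, if $T\le c_2\sqrt{SA(S+A)}/J$, then the transcripts of any agent on the bandit and on the random alternative are within total variation $0.1$.*

*Proof.* Append the unordered special pairs to the transcript after the interaction. On the bandit they are drawn independently of everything else.

Let $\Gamma$ be the multigraph on states with one edge from $s_t$ to $s_{t+1}$ for each step that used a special action. Cycles and components ignore orientation, and loops and parallel edges count as cycles. Let $\Sigma=\sum_C|C|^2$, where the sum runs over components that contain an edge.

**Likelihood ratio on forests.** We show that if $\Gamma$ is a forest, the likelihood ratio of the alternative to the bandit is at least $1-(J+2)\Sigma/S$.

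The agent's own choices cancel, so the ratio is $\mathbb E\prod_eK_e$, where the expectation is over levels and coins. Here $K_e=1/\beta_j$ if the head of $e$ lies in the level $j$ prescribed by its tail and action, and $K_e=0$ otherwise.

Suppose first that the levels were independent with law $\beta$. Averaging over the level and coin of a leaf turns the factor of its edge into $1$. For a head this is immediate, and for a tail it is the stationarity of $\beta$. A tree can be pruned toward any of its vertices. So reweighting by $\prod_eK_e$ gives a probability measure $\tilde P$ under which components are independent and every vertex has level law $\beta$.

Let $v$ be the number of non-isolated vertices, and $v_j$ the number of them at level $j$. Put $y=v/S$ and $y_j=v_j/b_j$. We may assume $y<1$, since otherwise the claimed bound is negative. The true likelihood ratio is $\tilde{\mathbb E}\rho$, where
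$$\rho=\frac{\prod_j\prod_{i=0}^{v_j-1}(1-i/b_j)}{\prod_{i=0}^{v-1}(1-i/S)}$$
corrects for the fixed level sizes.

Let $\chi=\sum_jb_j(y_j-y)^2$. If all $v_j\le b_j$, then
$$\ln\rho\overset{(a)}{\ge}\ln(1-y)-\sum_jb_j(1-y_j)\ln\frac{1-y_j}{1-y}\overset{(b)}{\ge}\ln(1-y)-\frac{\chi}{1-y}.$$
Step $(a)$ uses
$$\sum_{i<v_j}\ln(1-i/b_j)\ge\int_0^{v_j}\ln(1-x/b_j)\,dx,\qquad\sum_{i\le v}\ln(1-i/S)\le\int_0^v\ln(1-x/S)\,dx .$$
Step $(b)$ uses $\ln x\le x-1$ and $\sum_jb_j(y_j-y)=0$.

Hence $\rho\ge1-y-\chi$. This also holds if some $v_j>b_j$, because then $\rho=0$ and $\chi\ge b_j(1-y+1/b_j)^2\ge1-y$.

Under $\tilde P$, the count $v_j$ has mean $v\beta_j$ and variance at most $\beta_j\Sigma$. So $\tilde{\mathbb E}\chi\le(J+1)\Sigma/S$. Since $y\le\Sigma/S$, the bound on the ratio follows. Consequently
$$\mathrm{TV}\le\Pr(\Gamma\text{ has a cycle})+\mathbb E\min\{1,(J+2)\Sigma/S\}, \tag{10}$$
where both terms are computed on the bandit. We bound them in two ways.

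**Case $A\ge S$.** With probability at least $0.99$, the graph has at most $n=100pT$ edges, and then $\Sigma\le4n^2$. Each of the first $n$ edges has a fresh uniform head, so it closes a cycle with probability at most $n/S$. Thus (10) is at most $0.01+O(JT^2/(A^2S))$, which is below $0.1$ for small $c_2$.

**Case $A<S$.** On the bandit, the positions in the episodes carry independent uniform states, and each step joins two consecutive positions. We count simple paths of $r$ steps in the graph of all observed transitions, traversing each step in either direction.

There are at most $2T$ choices for the first directed step. Each later step is attached in one of two ways:

- It continues from the same position, which leaves at most one choice.
- It starts from another position carrying the same state. There are at most $2T$ choices, each valid with probability $1/S$.

Different vertices of a simple path use disjoint positions, so these probabilities multiply. The expected number of paths is therefore at most $2T\kappa^{r-1}$, where $\kappa=1+2T/S$.

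A cycle must have a vertex at which two different positions meet. Starting from that vertex shows that the expected number of cycles of length $r$ is at most $2T\kappa^{r-1}/S$.

The edges of such a path or cycle have at least $\lceil r/2\rceil$ distinct tails. Whatever actions were played, they are all special with probability at most $p^{\lceil r/2\rceil}$.

Here $T\le2c_2S\sqrt A/J$, so $\kappa^2p\le0.9$ for small $c_2$. Hence
$$\Pi:=2T\sum_{r\ge1}\kappa^{r-1}p^{\lceil r/2\rceil}=\frac{2Tp(1+\kappa)}{1-\kappa^2p}\lesssim\frac TA+\frac{T^2}{SA}\lesssim\frac{c_2S}{J}.$$
The probability of a cycle is at most $\Pi/S$. Also $\Sigma\le2\sum_C|C|(|C|-1)$ unless $\Gamma$ has a loop, and the last sum has mean at most $\Pi$. So (10) is $O(J\Pi/S)=O(c_2)$. ∎

### C.2 Completing Theorems 2 and 3

*Theorem 2.* Take $J=1$. Always playing up and always playing down give state distributions with disjoint supports at step 2, so the influence is $1$. By Lemma 5, every $\epsilon$-identifier has $T\gtrsim\sqrt{SA(S+A)}$. This gives the stated bound when $\epsilon^2\ln^3(SA/\epsilon)>c_1$, and Appendix B covers the other case. ∎

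*Theorem 3.* Take $J=\log_2S$, so that the top level is a single state. Fix a set $\mathcal S^+$ containing half of the states, and use the deterministic rewards
$$r(s,a)=0.9\cdot\mathbf 1\{s\in\mathcal S^+\}+0.1\cdot\mathbf 1\{a=1\}.$$
The myopic policy always plays action 1, which is never special, and earns $0.55H$.

Always playing up reaches the top state within $J$ steps and stays there. With probability $1/2$ over the construction, that state lies in $\mathcal S^+$. This policy then earns at least $0.9(H-J)\ge0.78H$, so the myopic policy loses more than $H/5$.

A correct agent thus accepts the random alternative with probability at most $5/8$, and the bandit with probability at least $3/4$. The difference exceeds $0.1$, so Lemma 5 gives the bound. ∎

## Appendix D: Proof of Theorem 4

If $A\ge S$, Theorem 1 has $k=1$ and the claim follows from (3). Assume $A<S$.

**The algorithm.** Put $\zeta=\epsilon/(10H)$ and $\theta=10^{-4}\epsilon/H$, and define $L,\gamma$ from $\theta$ as before. Let $\mathcal L$ be the set of states that are not heavy, so $q(\mathcal L)\le4\gamma$.

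Run POOL with $k=1$ and the single scale $\alpha=8\gamma$. Replace $N_\alpha$, $u$ and $M_\alpha$ by
$$N=\lceil10S/\gamma\rceil,\qquad u=\ln(100L^2N),\qquad M=Cu\sqrt A\,L^2/\zeta^2,$$
where $C$ is a large constant.

For each probe, use $O(u/\zeta^2)$ further requests to estimate $p(\cdot\mid s,a)^\top g$ within $\epsilon/20$ and $p(\mathcal L\mid s,a)$ within $\zeta/4$. Estimate $\nu^\top g$ within $\epsilon/20$ in the same way. By Hoeffding's inequality, all these estimates are accurate with probability at least $0.99$.

In addition to the rules of POOL, reject in two cases: if a probe's estimate for $g$ differs from the reference estimate by more than $\epsilon/10$, or if its estimate for $\mathcal L$ exceeds $\zeta/2$.

The argument of Section 6.3.1 applies with $n^*$ a large multiple of $LSM/\gamma$, which is $\tilde O(S\sqrt A\,H^3/\epsilon^3)$. On a bandit $\mu(\mathcal L)\le8\gamma\le\zeta/4$, so accurate estimates cause no rejection. Bandits are therefore accepted with probability at least $0.9$. The running time is polynomial.

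**Bad pairs are detected.** For the other direction we may assume (4), as before. Call a set $F$ of heavy states *small* if $q(F)\le\gamma A/S$. Call $(s,a)$ *bad* if one of the following holds:

1. $|(p(\cdot\mid s,a)-\nu)^\top g|>\epsilon/5$;
2. $p(\mathcal L\mid s,a)>\zeta$;
3. $p(F\mid s,a)>\zeta$ for some small $F$.

A probe of the first or second kind causes rejection whenever the estimates are accurate.

For the third kind, intersect $F$ with a group $B$ so that $p(F\mid s,a)\ge\zeta/L$. Since $\nu(F)\le11\gamma\le\zeta/(2L)$, we get
$$\delta_F^2\ge\frac{M^2\zeta^2}{4L^2}=\frac C4Mu\sqrt A .$$
Let $\lambda$ be as in Section 6.3.2. Then $\lambda|B|\le2M$, $\lambda|F|\le MA/S$ and $|F|\le A$. It follows that
$$\delta_F\gtrsim\sqrt C\max\{u,\bar\lambda\sqrt{|B|u}\},\qquad\frac{\bar\lambda\delta_F^2}{\lambda|F|}\ge\frac C4\bar\lambda u\sqrt S .$$
For $\lambda<1$ the second quantity is also at least $\delta_F^2/A\ge Cu/4$. So (5) holds for large $C$, and the probe raises an alarm with probability at least $0.9$.

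**Many pairs are bad.** Let $\mathcal B$ be the set of heavy states that have a bad action. Suppose that $\mathcal B$ is small.

Then $\mathcal B$ is itself one of the sets in condition 3. From a state outside $\mathcal B\cup\mathcal L$, every action therefore enters $\mathcal B\cup\mathcal L$ with probability at most $2\zeta$. By (4), $p_0(\mathcal B\cup\mathcal L)\le40\gamma+0.03\epsilon\le0.04\epsilon$. Under any policy, and for $t<H$,
$$w_t(\mathcal B\cup\mathcal L)\le0.24\epsilon\qquad\text{and hence}\qquad|(w_{t+1}-\nu)^\top g|\le0.44\epsilon .$$
By the first inequality in (3), every myopic policy loses less than $\epsilon H$.

So if some myopic policy loses at least $\epsilon H$, then $q(\mathcal B)>\gamma A/S$. Each probe is then bad with probability at least $\gamma/(2S)$, and some probe is bad with probability at least $1-e^{-5}$. The algorithm rejects with probability at least $0.88$. ∎
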